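# When Sample Path-Based Derivatives for Network Bid Prices Grow Exponentially with the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sample path-based derivatives that drive the stochastic approximation method of Topaloglu (2008) for computing bid prices. The method adds a random amount of at most $\epsilon$ to each leg capacity before each of $\tau$ requests, and its analysis bounds the derivatives by a constant that is exponential in $\tau$. We show that these perturbations can indeed cause exponential growth. We work with single-seat requests and the acceptance function used in the experiments of that paper. For networks in which every leg is also sold alone, we obtain a dichotomy. If no route with three or more legs meets another multi-leg route, then the derivatives are $O(\tau^2)$. Otherwise, for every small enough $\epsilon$, there are instances and bid prices for which their mean magnitude is exponential in $\tau$. We then consider a four-leg ring with independent uniform requests, capacities proportional to $\tau$, equal bid prices under which the legs sell out, and $\tau^{-1/2}\ll\epsilon\ll1/\ln\tau$. Here the gradient is exponentially large with probability tending to one, although its mean is polynomially bounded. Finally, we construct five-leg instances on which the method, with its published step sizes and $e^{-\sqrt\tau}\le\epsilon\le(\ln\tau)^{-2}$, fails even when started at optimal bid prices. With probability tending to one, it loses all but an arbitrarily small fixed fraction of the revenue in one iteration and does not recover for a triply exponential number of iterations.

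---

Simulation offers an attractive way to tune bid prices. One simulates the booking horizon, differentiates the realized revenue with respect to the bid prices and moves along the resulting direction. Topaloglu (2008) makes this idea rigorous with two devices. Requests are accepted fractionally, and a small random amount is added to every leg capacity before every request so that ties have probability zero. The resulting derivatives are unbiased, and the gradient of the expected revenue tends to zero along the iterates with probability one (w.p.1).

The convergence proof needs a bound on the derivatives. With $\tau$ single-seat requests and a set of legs $\mathcal L$, the bound in the online supplement of that paper grows at least like $(2|\mathcal L|)^\tau$. It looks like the product of a crude induction. Indeed, without the perturbations, the derivatives on a fixed network are only linear in $\tau$. In this paper, we show that the exponential dependence on $\tau$ cannot be removed, and we identify the networks responsible for it.

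The reason is that a perturbed leg can sell out many times. Each time it does, its derivative passes to the other legs of the requested route. The quantities sold are tiny, but the matrices that transport the derivatives do not depend on $\epsilon$. Proving that their products grow takes some care. Each matrix is a projection, so that one unlucky request may erase all of the accumulated growth. Moreover, any expansion also magnifies the noise that selects the later matrices. We handle this in two ways. On general networks, we arrange the requests to stretch and fold a remaining capacity, as in the classical tent map. On a ring with random requests, we show that the products become divisible by a large power of two while they cannot vanish modulo three.

The perturbation device goes back to the work of van Ryzin and Vulcano (2008) on protection levels. Related gradient methods for bid prices appear in Chaneton and Vulcano (2011) and Kunnumkal and Topaloglu (2011). Our results concern the version in Topaloglu (2008). For its derivatives, we know of no earlier lower bound that is superpolynomial in the horizon on a fixed network.

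Exploding pathwise derivatives are familiar in other areas. Lea et al. (2000) observe them for the Lorenz equations, and Parmas et al. (2018) and Metz et al. (2021) document them in machine learning. Fang and Giles (2020) design alternative estimators for chaotic diffusions, where they assume the exponential growth and confirm it numerically. Chase et al. (1993) prove that a switched arrival system is chaotic. The classical criterion for growth of random matrix products, due to Furstenberg (1963), concerns independent invertible matrices, whereas ours are singular and are selected by the state. Our recurrence estimate uses the exponential drift method of Hajek (1982).

Our contributions are threefold. 1) Among networks containing all single-leg routes, we characterize those on which the derivatives admit a polynomial bound. The bound is quadratic on these networks and the worst case is exponential on all others. 2) We show that exponential growth is the typical behavior in a symmetric example with independent requests under the usual fluid scaling. 3) We construct instances on which the explosion traps the method at poor bid prices for a triply exponential number of iterations.

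Section 1 sets up the model. Section 2 proves the dichotomy, Section 3 analyzes the ring and Section 4 treats the algorithm. The proofs of two lemmas are in the supplement at the end of the paper.

## 1 PROBLEM FORMULATION

A *route* is a nonempty subset of the finite set of legs $\mathcal L$, and a *network* is a collection of routes. A route may be sold at several fares. Request $t\in\{1,\dots,\tau\}$ asks for one seat on each leg of a route $S_t$ at a fare $r_t\in[0,B_r]$. We let $a_t$ be the indicator vector of $S_t$. We permit *empty* requests, with $(r_t,a_t)=(0,0)$, which stand for periods without an arrival. This is a special case of the model in Topaloglu (2008), which admits any bounded request process. We write $e_i$ for a unit vector, $e$ for the vector of ones and $\|\cdot\|$ for the maximum norm.

The perturbations $\alpha_{it}$ are uniform on $[0,\epsilon]$ and are independent of each other and of the requests. Given initial capacities $x_1$ and bid prices $\lambda$, we let $\theta_t=\theta(r_t-a_t\cdot\lambda)$. The smoothed system is

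$$y_t=x_t+\alpha_t,\qquad u_t=\min\Big\{\theta_t,\ \min_{i\in S_t}y_{it}\Big\},\qquad x_{t+1}=y_t-u_ta_t. \tag{1}$$

The total revenue is $R(\lambda)=\sum_t r_tu_t$, and we let $f(\lambda)=\mathbb E\{R(\lambda)\}$. Throughout, we fix $\beta>0$ and use

$$\theta(p)=\begin{cases}\frac12e^{\beta p}&\text{if }p<0\\ 1-\frac12e^{-\beta p}&\text{if }p\ge0,\end{cases}\qquad\text{so that}\quad\dot\theta(p)=\tfrac\beta2e^{-\beta|p|}. \tag{2}$$

The experiments in Topaloglu (2008) use (2) with $\beta=3/40$. The method in that paper is

$$\lambda^{k+1}=\lambda^k+\sigma^k\,\nabla R(\lambda^k), \tag{3}$$

with fresh requests and perturbations at each iteration, and its experiments use $\sigma^k=20/(40+k)$. The paper proves that $\mathbb E\{\nabla R(\lambda)\}=\nabla f(\lambda)$. It also proves that $\nabla f(\lambda^k)\to0$ w.p.1 for nonnegative step sizes with $\sum_k\sigma^k=\infty$ and $\sum_k[\sigma^k]^2<\infty$.

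For fixed $\lambda$, exactly one term attains the minimum in (1) w.p.1. We call request $t$ *price-limited* if this term is $\theta_t$, and *limited by leg $i$* if it is $y_{it}$. Fix a leg $\ell$, let $\partial_\ell$ denote differentiation with respect to $\lambda_\ell$, and put $v_t=\partial_\ell x_t$ and $\dot\theta_t=\dot\theta(r_t-a_t\cdot\lambda)$. Then $v_1=0$ and

$$\big(\partial_\ell u_t,\ v_{t+1}\big)=\begin{cases}\big(-a_{\ell t}\dot\theta_t,\ \ v_t+a_{\ell t}\dot\theta_t\,a_t\big)&\text{if request $t$ is price-limited}\\ \big(v_{it},\ \ P(i,S_t)\,v_t\big)&\text{if request $t$ is limited by leg $i$,}\end{cases} \tag{4}$$

where $P(i,S)$ is the integer matrix that subtracts coordinate $i$ from every coordinate in $S$. In particular, $\|P(i,S)v\|\le2\|v\|$.

## 2 NETWORK STRUCTURE AND THE SIZE OF THE DERIVATIVES

We call a network *separated* if no route with three or more legs shares a leg with a different route that has two or more legs. Every network whose routes have at most two legs is separated. This includes the test networks of Topaloglu (2008).

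### 2.1 UPPER BOUNDS

**Proposition 1** *The following hold for every request process, $\epsilon>0$, $\lambda$ and $\ell$.*

*(a) We have $|\partial_\ell R(\lambda)|\le B_r\,2^\tau\max_t\dot\theta_t$ w.p.1.*

*(b) If the network is separated, then $|\partial_\ell R(\lambda)|\le\beta B_r\tau^2/2$ w.p.1.*

*(c) If every route has at most $M$ legs, then $|\partial_\ell f(\lambda)|\le\frac12\beta B_r\tau\,(1+M\tau/\epsilon)$.*

**Proof** (a) Let $d=\max_t\dot\theta_t$. By (4), we have $\|v_{t+1}\|\le2\|v_t\|+d$. Hence $\|v_t\|\le d\,(2^{t-1}-1)$ and $|\partial_\ell u_t|\le d\,2^{t-1}$. Summing over $t$ gives the bound.

(b) Call a route long if it has at least three legs. The long routes are disjoint from each other and from the two-leg routes. Define the norm

$$N(v)=\sum_{S\text{ long}}\Big[\max_{i\in S}v_i^++\max_{i\in S}v_i^-\Big]+\sum_{i\text{ in no long route}}|v_i|,$$

which satisfies $\|v\|\le N(v)$ and $N(a_t)\le2$. No matrix $P(i,S)$ increases $N$. For a single-leg route, it sets one coordinate to zero. For $S=\{i,j\}$, it replaces $|v_i|+|v_j|$ with $|v_j-v_i|$. For a long route, it replaces the bracket with $\max_{j\in S}v_j-\min_{j\in S}v_j$.

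Since $\dot\theta\le\beta/2$, we obtain $N(v_t)\le\beta(t-1)$. Therefore $|\partial_\ell u_t|\le\beta(t-\frac12)$, and we sum over $t$.

(c) Condition on the requests and compare $\lambda$ with $\lambda+\delta e_\ell$. If the two systems share the same $y_t$, then their decisions differ by at most $\beta|\delta|/2$. The two conditional laws of $y_{t+1}$ are then uniform on cubes of side $\epsilon$ that are shifted by at most this amount in at most $M$ coordinates. Their total variation distance is at most $M\beta|\delta|/(2\epsilon)$.

We can thus couple the systems so that $y_1,\dots,y_\tau$ coincide except with probability at most $\tau M\beta|\delta|/(2\epsilon)$. The revenues differ by at most $\tau B_r\beta|\delta|/2$ when they coincide and by at most $\tau B_r$ otherwise. Dividing by $|\delta|$ gives the result. $\square$

It is useful to compare this with $\epsilon=0$. Wherever the decisions are differentiable, a request with $u_t=0$ then has zero derivative. At most $|\mathcal L|$ other requests are limited by a leg, since each one exhausts a new leg for good. By (4), we have $\|v_t\|\le2^{|\mathcal L|}\beta\tau/2$ and $|\partial_\ell R|\le\frac12\beta B_r\tau\,(1+|\mathcal L|\,2^{|\mathcal L|})$. Any faster growth in $\tau$ on a fixed network is therefore caused by the perturbations.

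### 2.2 A LOWER BOUND FOR NETWORKS THAT ARE NOT SEPARATED

**Proposition 2** *There exist absolute constants $K,h_0,c>0$ with the following property. Consider a network that contains every single-leg route and is not separated. For any integers $h\ge h_0$ and $\tau\ge Kh$ and any $0<\epsilon\le1/(Kh)$, there exist integer capacities, bid prices $\lambda$, a leg $\ell$ and a deterministic sequence of $\tau$ requests, some of them empty, with fares at most $B_r=3+3\ln(1/\epsilon)/\beta$, such that*

$$\mathbb P\Big\{|\partial_\ell R(\lambda)|\ge\tfrac1{12}\beta B_r\,2^m\Big\}\ge(1-e^{-ch})^m,\qquad\text{where } m=\lfloor\tau/(Kh)\rfloor.$$

Taking $h$ to be a constant with $e^{-ch}\le1/4$ gives $\mathbb E\{|\partial_\ell R|\}\ge\beta B_r(3/2)^m/12$. This is exponential in $\tau$, at a rate that does not depend on $\epsilon$. For fixed $\epsilon$, Proposition 1(c) then shows that the variance is exponential as well. Taking $h=\lceil(2/c)\ln\tau\rceil$ and $\epsilon\le1/(Kh)$ gives derivatives of size $e^{\Omega(\tau/\ln\tau)}$ with probability at least $1-1/\tau$.

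We begin the construction by selecting three or four *active* legs. The network has distinct intersecting routes $S$ and $T$ with $|S|\ge3$ and $|T|\ge2$.

*Case 1.* We have $|S\cap T|\ge2$. After exchanging the names if $S\subset T$, we choose legs $1,2\in S\cap T$ and $3\in S\setminus T$. On the active legs, $S=\{1,2,3\}$ and $T=\{1,2\}$.

*Case 2.* We have $|S\cap T|=1$. We call the common leg $2$ and choose $1,3\in S\setminus T$ and $4\in T\setminus S$. On the active legs, $S=\{1,2,3\}$ and $T=\{2,4\}$.

The inactive legs receive capacity $\tau$ and bid price zero. They never limit a request, and we drop their coordinates. Each active leg receives the bid price $\Lambda=1+\ln(1/\epsilon)/\beta$, and we differentiate with respect to $\lambda_1$. Besides empty requests, we use two kinds.

- A *full* request is for $S$, $T$ or a single active leg and pays $\Lambda$ per active leg. It has $\theta_t=1/2$ and $\dot\theta_t=\beta/2$.
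- A *discount* request is for a single active leg and pays $1$. It has $\theta_t=\epsilon/2$ and $\dot\theta_t=\beta\epsilon/2$.

We say that the system is *ready with derivative $\nu$* if leg 1 has capacity at most $4h\epsilon$, the other active legs have capacity at most $2\epsilon$, and $v_t=\nu e_1$. The next lemma is proved in Section A of the supplement.

**Lemma 1** *There exist absolute constants $K\ge4$ and $h_0,c>0$ such that the following holds for integers $h\ge h_0$ and $\epsilon\le1/(Kh)$. There is a deterministic list of at most $Kh/4$ full, discount and empty requests, called a round, and an event of probability at least $1-e^{-ch}$ that depends only on the perturbations in the round. On this event, a system that starts the round ready with derivative $\nu$ ends it ready with a derivative $\nu'$ satisfying $|\nu'|\ge2|\nu|-\beta/2$.*

**Proof of Proposition 2** Give leg 1 capacity one and the other active legs capacity zero. Use two full requests for leg 1, then $m$ rounds, and then empty requests until the end of the horizon. The first two requests are price-limited w.p.1 and leave the system ready with derivative $\beta$.

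With probability at least $(1-e^{-ch})^m$, the events of all rounds occur. In this case, $|\nu|-\beta/2$ at least doubles in each round, so that $v_{\tau+1}=\nu e_1$ with $|\nu|\ge\beta2^{m-1}$. Conservation of capacity on the active legs gives

$$R=\Lambda\;e\cdot\Big[x_1+\sum_t\alpha_t-x_{\tau+1}\Big]-(\Lambda-1)\sum_{t\text{ discount}}u_t.$$

There are at most $mKh/4$ discount requests, and the proof of Lemma 1 shows that all of them are price-limited on these events. The derivative of the last sum therefore has magnitude at most $(mKh/4)(\beta\epsilon/2)\le\beta m/8$. Hence $|\partial_1R|\ge\Lambda\beta\,(2^{m-1}-m/8)\ge\Lambda\beta2^m/4$, and $B_r=3\Lambda$. $\square$

## 3 INDEPENDENT REQUESTS OVER A RING

The requests in Proposition 2 are carefully scheduled. In this section, we show that no scheduling is needed. The *ring* has legs $1,\dots,4$ arranged in a cycle. Route $j$ consists of the three consecutive legs other than $j$ and has indicator vector $a^j=e-e_j$. *Ring requests* choose their routes independently and uniformly.

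### 3.1 GROWTH THROUGH DIVISIBILITY

Every route has three legs, so that $e^\top P(i,S)=e^\top-3e_i^\top$. Any product $Q$ of these matrices therefore satisfies

$$e^\top Q\equiv e^\top\pmod 3. \tag{5}$$

Write $(i,j)$ for a request for route $j$ that is limited by leg $i$, and consider the word

$$(1,2),\ (2,1),\ (3,4),\ (1,3),\ (4,3),\ (1,2),\ (2,1),\ (3,4),\ (1,3). \tag{6}$$

Take a vector $q$ and let $s=q_3-q_1-q_2$ and $s'=q_4-q_1-q_2$. The first four letters act as

$$q\mapsto(0,\,q_2,\,q_3-q_1,\,q_4-q_1)\mapsto(0,0,s,s')\mapsto(-s,-s,0,s')\mapsto\varphi(q)\,e_4,$$

where $\varphi(q)=q_3+q_4-2q_1-2q_2$. The fifth letter maps $e_4$ to $-e_1-e_2$, at which $\varphi$ equals $4$. Thus the whole word acts as $q\mapsto4\varphi(q)e_4$, and every entry of its matrix is divisible by four.

If a product $Q$ contains $G$ disjoint copies of (6), then its entries are divisible by $4^G$. By (5), its column sums are nonzero, so that they have magnitude at least $4^G$. The requests between the copies cannot undo this growth.

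It remains to see that (6) occurs often. We measure capacity in units of $\epsilon$. As long as every request is limited by a leg, (1) coincides with the *sold-out chain*

$$y=x+\alpha,\qquad x'=y-\Big[\min_{i\ne J}y_i\Big]a^J$$

on the state space $\{x\in\mathbb R^4_+:\min_ix_i=0\}$. Here $\alpha$ is uniform on $[0,1]^4$ and $J$ is an independent uniform route. This chain has no parameters. The next lemma is proved in Section B of the supplement.

**Lemma 2** *There exists an absolute constant $c_1>0$ such that, for all large $n$ and every initial state with $\|x\|\le c_1n$, the first $n$ steps of the sold-out chain contain at least $c_1n$ disjoint copies of (6) with probability at least $1-e^{-c_1n}$.*

To connect the chain to (1), suppose that $\theta_t\ge\bar\theta$ for all ring requests, where $\bar\theta>0$ is a constant. Let $W=\lfloor\bar\theta/(2\epsilon)\rfloor$, and let $\mathcal W$ be the event that every $W$ consecutive ring requests include all four routes. Then

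$$\mathbb P\{\mathcal W\}\ge1-4\tau(3/4)^W, \tag{7}$$

which tends to one if $\epsilon\ln\tau\to0$. A request limited by a leg empties this leg. On $\mathcal W$, the next request for the same route finds at most $W\epsilon<\bar\theta$ there. Hence, on $\mathcal W$, once one request for a route is limited by a leg, so are all later requests for this route.

### 3.2 THE DERIVATIVES UNDER FLUID SCALING

**Proposition 3** *Consider $\tau$ ring requests with a fixed fare $r>0$ and fixed bid prices $\lambda=\bar\lambda e$. Let $\bar\theta=\theta(r-3\bar\lambda)$ and give each leg capacity $\lfloor\kappa\tau\rfloor$, where $0<\kappa<3\bar\theta/4$. Assume that $\epsilon\sqrt\tau\to\infty$ and $\epsilon\ln\tau\to0$ as $\tau\to\infty$. Then there exists $c>0$ such that*

$$\mathbb P\{\|\nabla R(\lambda)\|\ge e^{c\tau}\}\to1,\qquad\text{whereas}\qquad\|\mathbb E\{\nabla R(\lambda)\}\|=O(\tau^{5/2}).$$

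**Proof** The second statement follows from Proposition 1(c). We prove the first in two steps.

*Step 1. The product of the matrices is large.* Fix $s\in(4\kappa/(3\bar\theta),1)$ and choose $\delta>0$ with $2\delta\le c_1(1-s-2\delta)$. Let $T$ be the first request limited by a leg. Each earlier request lowers the total capacity by at least $3\bar\theta-4\epsilon$. Thus $T\le s\tau$ for large $\tau$. We also have $T>t_0$, where $t_0=\lfloor\kappa\tau/2\rfloor$.

Before $T$, the capacities agree with the random walk $x_1+\sum_t(\alpha_t-\bar\theta a_t)$. The differences between its coordinates are walks with bounded steps and mean zero. By Kolmogorov's maximal inequality, they remain of order $\sqrt\tau$ in probability, and $\sqrt\tau=o(\epsilon\tau)$. Some leg has capacity below one at time $T$. Therefore $\|x_{T+1}\|\le\delta\epsilon\tau/2$ with probability tending to one.

Let $T'=T+\lceil\delta\tau\rceil$. On the event just described, requests $T+1,\dots,T'$ can consume a total of at most $8\delta\epsilon\tau$, so that only $o(\tau)$ of them are price-limited. With probability tending to one, each route is requested at least $\delta\tau/5$ times among them. Each route then has a request that is limited by a leg.

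Together with (7), this shows that the following hold with probability tending to one. All requests after $T'$ are limited by legs, and the state after request $T'+1$ has a zero coordinate and norm at most $2\delta\epsilon\tau$. The number $n$ of remaining requests satisfies $c_1n\ge2\delta\tau$. We apply Lemma 2 at the stopping time $T'+1$ to the sold-out chain driven by the same routes and perturbations. It follows that (1) contains at least $\delta\tau$ disjoint copies of (6) with probability tending to one.

Let $Q$ be the product of all matrices $P(i,S_t)$ in (4) for $t>t_0$, and let $w=Q^\top e$. By (5), we have $w\ne0$. Since $a^1,\dots,a^4$ span $\mathbb R^4$, some integer $w\cdot a^j$ is nonzero. Divisibility gives

$$\mathbb P\Big\{\max_j|w\cdot a^j|\ge4^{\delta\tau}\Big\}\to1. \tag{8}$$

*Step 2. The large terms do not cancel.* Let $n_j$ be the number of requests for route $j$ among the first $t_0$, let $\mathbf n=(n_1,\dots,n_4)$ and let $A=\sum_{t\le t_0}\alpha_t$. Then

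$$x_{t_0+1}=x_1+A-\bar\theta\sum_jn_ja^j.$$

Let $\Xi$ consist of $x_{t_0+1}$ and all later routes and perturbations. We have $R=\frac r3\,e\cdot[x_1+\sum_t\alpha_t-x_{\tau+1}]$. Letting $B=r\,\dot\theta(r-3\bar\lambda)/3$, recursion (4) gives

$$\nabla R=\Gamma(\mathbf n,\Xi),\qquad\text{where}\quad\Gamma(\mathbf n,\Xi)=\xi-B\sum_jn_j\,(w\cdot a^j)\,a^j. \tag{9}$$

Here $\xi$ collects the contributions of the price-limited requests after $t_0$. Both $\xi$ and $w$ are functions of $\Xi$ alone.

Put $d=e_1-e_2$ and fix an integer $m$. Replacing $(\mathbf n,A)$ with $(\mathbf n+md,\ A+m\bar\theta(a^1-a^2))$ leaves $x_{t_0+1}$ unchanged. We claim that it changes the law of $(\mathbf n,A)$ by $o(1)$ in total variation.

Shifting a unimodal law changes it by at most the size of the shift times its largest density or point mass. The coordinates of $A$ are independent of each other and of $\mathbf n$, and have unimodal densities bounded by $O(1/(\epsilon\sqrt\tau))$. Given $n_3$ and $n_4$, the count $n_1$ is binomial with success probability $1/2$, and its number of trials tends to infinity in probability. This proves the claim. Consequently, the laws of $(\mathbf n+md,\Xi)$ and $(\mathbf n,\Xi)$ are within $o(1)$ in total variation.

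Let $\mathcal E$ be the event that $\max\{|w\cdot a^1|,|w\cdot a^2|\}\ge4^{\delta\tau}$, which depends only on $\Xi$. By (9), adding $d$ to $\mathbf n$ changes the first two coordinates of $\Gamma$ by $B\,w\cdot a^2$ and $-B\,w\cdot a^1$. The events

$$\mathcal E_m=\mathcal E\cap\big\{\|\Gamma(\mathbf n+md,\Xi)\|<B\,4^{\delta\tau}/2\big\},\qquad m=0,1,2,\dots$$

are therefore disjoint, and $\mathbb P\{\mathcal E_m\}=\mathbb P\{\mathcal E_0\}+o(1)$ for each fixed $m$. Using the first $M$ of them gives $\limsup\mathbb P\{\mathcal E_0\}\le1/M$ for every $M$, so that $\mathbb P\{\mathcal E_0\}\to0$. The same argument applies to routes 3 and 4. By (8), we conclude that $\|\nabla R\|\ge B\,4^{\delta\tau}/2$ with probability tending to one. $\square$

## 4 BEHAVIOR OF THE SOLUTION ALGORITHM

One exponentially large step can carry the bid prices to a region where $\dot\theta$ is doubly exponentially small. We now give an instance where this happens at the first iteration. It allows values of $\epsilon$ for which all of the perturbations together amount to a vanishing fraction of one seat.

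Fix $\rho>1$ and let $\tau=3C+1$ for a large integer $C$. The network has the four ring legs, each with one seat, and a leg 0 with $C$ seats. The requests arrive in the following order.

1. There is one request for all five legs, with fare $r_1=5\rho+\sqrt\tau/\beta$.
2. There are $C$ ring requests with fare $3\rho$.
3. There are $C$ requests for leg 0 with fare $1$.
4. There are $C$ requests for leg 0 with fare $\rho$.

We evaluate bid prices in the original problem, with whole seats and no perturbations, under the two rules used in Topaloglu (2008). Subject to capacity, the deterministic rule accepts request $t$ when $r_t\ge a_t\cdot\lambda$, and the randomized rule accepts it with probability $\theta_t$. Only one of the first $C+1$ requests can be served. The optimal revenue is thus $r_1+\rho(C-1)\ge\rho C$, and the deterministic rule attains it with $\lambda=\rho e_0$.

**Proposition 4** *There exists an absolute constant $c>0$ with the following property. Run (3) on the instance above with any $\lambda^1\in[0,\rho]^5$, any $\epsilon\in[e^{-\sqrt\tau},(\ln\tau)^{-2}]$ and any deterministic nonnegative step sizes with $\sigma^1\ge e^{-\sqrt\tau}$. With probability tending to one as $C\to\infty$, the following hold simultaneously for all $k\ge2$ such that $\sum_{2\le l<k}\sigma^l\le\exp(e^{c\tau})$.*

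*(a) The five components of $\lambda^k$ have a common sign and magnitude at least $e^{c\tau}$.*

*(b) Under either rule, the expected revenue of $\lambda^k$ is at most $1/\rho+o(1)$ times the optimal revenue.*

*For $\sigma^k=20/(40+k)$, this covers all iterations $2\le k\le\exp(\exp(e^{c\tau})/20)$.*

**Proof** Consider the first iteration. Request 1 is price-limited, and (2) gives

$$1-\theta_1\le\tfrac12e^{-\sqrt\tau}\le\epsilon/2,\qquad\dot\theta_1\ge\tfrac\beta2e^{-5\beta\rho-\sqrt\tau}.$$

It leaves at most $3\epsilon/2$ on each ring leg. It also gives $v_2=\dot\theta_1e$, whichever of the five bid prices we differentiate.

The ring requests have $\theta_t\ge1/2$, so we use the event $\mathcal W$ with $\bar\theta=1/2$. On this event, the first request for each route finds at most $(W+3/2)\epsilon<1/2$ on its legs. Hence all ring requests are limited by legs. Let $Q$ be the product of their $4\times4$ matrices.

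After the first ring request, the state of the ring has a zero coordinate and norm at most $5\epsilon/2$. By (7) and Lemma 2, the entries of $Q$ are divisible by $4^{\lceil c_1(C-1)\rceil}$ with probability tending to one. By (5), we have $e^\top Qe\equiv1\pmod3$. It follows that $|e^\top Qe|\ge4^{c_1(C-1)}$.

The ring requests pay $\rho$ per unit of capacity, so that the derivative of their revenue is $\rho\dot\theta_1(4-e^\top Qe)$. The coordinate of $v_t$ for leg 0 never exceeds $\beta\tau/2$ in magnitude, so that the remaining requests contribute $O(\tau^2)$. For all five legs $\ell$, we obtain

$$\partial_\ell R(\lambda^1)=Z+O(\tau^2),\qquad\text{where } Z=-\rho\,\dot\theta_1\,e^\top Qe.$$

Let $c=c_1/6$. For large $C$, the error term is at most $|Z|/4$ and $\sigma^1|Z|\ge4e^{2c\tau}$. The components of $\lambda^2$ thus have the sign of $Z$ and magnitude at least $2e^{2c\tau}$.

Whenever the components of $\lambda$ have a common sign and magnitude at least $e^{2c\tau}$, Proposition 1(a) gives

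$$\|\nabla R(\lambda)\|\le r_1\,2^\tau\,\tfrac\beta2\exp\big(-\beta\,[e^{2c\tau}-r_1]\big)\le\exp(-e^{c\tau})$$

w.p.1 for large $C$. By induction, $\|\lambda^k-\lambda^2\|\le1$ for all $k$ in the stated range. This proves (a).

If the common sign is positive, then the deterministic rule rejects every request. If it is negative, then the rule accepts whenever it can and earns $r_1+C-1=(1+o(1))C$. The randomized rule departs from the deterministic one with probability at most $\tau\exp(-\beta[e^{c\tau}-r_1])$, which changes the expected revenue by $o(1)$. This proves (b). The last statement follows from $\sum_{2\le l<k}20/(40+l)\le20\ln k$. $\square$

Proposition 4 is consistent with the convergence theorem quoted in Section 1. The gradient of $f$ is already doubly exponentially small at $\lambda^2$, so that a stopping test based on small gradients would accept these bid prices.

## 5 CONCLUSIONS

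We determined when the exponential bound on the sample path-based derivatives can be replaced with a polynomial one. For single-seat requests and networks containing all single-leg routes, this is possible exactly on the separated networks. On the ring, exponential growth occurs with independent requests, and on our five-leg instances it defeats the algorithm. By Proposition 1(c), the mean derivative is always polynomial in $\tau$ and $1/\epsilon$, so that the difficulty lies with the estimator.

Our results are asymptotic and our constants are very conservative. They do not say at what horizon the effect becomes visible in practice. Proposition 4 concerns the iteration as published, without projection or clipping. It would be useful to find the exact growth rate on the ring and to extend Proposition 3 to fixed $\epsilon$. The bound for $\epsilon=0$ in Section 2.1 also suggests breaking ties in a way that never returns capacity to an exhausted leg.

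## SUPPLEMENT

## A PROOF OF LEMMA 1

A round consists of two *stages*, with multipliers $\mu=1$ and $\mu=2$ in this order. We first describe the matrices of a stage, then construct its requests, and finally control the noise.

**The matrices.** Write $S_i=P(i,S)$, $T_i=P(i,T)$ and $Z_i=P(i,\{i\})$ on the active legs. In both cases of Section 2.2, there is a word $F$ that maps $e_1$ to $e_3-e_2$. In Case 1, it is

$$(1,0,0)\xrightarrow{T_1}(0,-1,0)\xrightarrow{S_2}(1,0,1)\xrightarrow{T_1}(0,-1,1).$$

In Case 2, it is

$$\begin{aligned}(1,0,0,0)&\xrightarrow{S_1}(0,-1,-1,0)\xrightarrow{T_2}(0,0,-1,1)\xrightarrow{S_3}(1,1,0,1)\\&\xrightarrow{Z_2}(1,0,0,1)\xrightarrow{S_1}(0,-1,-1,1)\xrightarrow{Z_3}(0,-1,0,1)\\&\xrightarrow{S_2}(1,0,1,1)\xrightarrow{Z_1}(0,0,1,1)\xrightarrow{T_4}(0,-1,1,0).\end{aligned}$$

In both cases, the following word $F'$ on the first three coordinates maps $e_3-e_2$ to $2e_1$:

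$$(0,-1,1)\xrightarrow{S_3}(-1,-2,0)\xrightarrow{Z_1}(0,-2,0)\xrightarrow{S_2}(2,0,2)\xrightarrow{Z_3}(2,0,0).$$

The word of a stage is $F$ if $\mu=1$, and is $F,F',F$ if $\mu=2$. It has at most 22 letters and maps $e_1$ to $\mu(e_3-e_2)$. All intermediate vectors have norm at most two.

**The requests.** We measure capacity in units of $h\epsilon/2$. A ready system has capacity $4+z$ on leg 1 for some $z\in[-4,4]$, and at most $4/h$ on the other active legs.

We define a *nominal* trajectory that starts at $(4+z)e_1$. At empty and discount requests, it replaces each perturbation with its mean $1/h$, and it accepts $1/h$ of each discount request. At a full request, it ignores the perturbation and subtracts the smallest capacity on the route from all legs of the route. Between the blocks constructed below, and until the fold, the nominal state is $b+zq$, where $b$ and $q$ are integer vectors that do not depend on $z$. Initially, $b=4e_1$ and $q=e_1$.

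For an integer vector $b^*$, let $n_i=(b_i-b_i^*)-\min_j(b_j-b_j^*)$. To *align with $b^*$*, we issue $h$ empty requests and then $n_ih$ discount requests for each active leg $i$. This adds $1+\sum_jn_j-n_i$ to nominal coordinate $i$, so that $b$ becomes $b^*$ plus a multiple of $e$. No nominal coordinate decreases during an alignment, and all are at least one once the empty requests have passed.

For each letter $P(i,S')$ of the word, we align with $-17e_i$ and issue a full request for $S'$. Since $|z(q_j-q_i)|\le16$, leg $i$ is nominally smaller than every other active leg by at least one. The request therefore applies $P(i,S')$ to both $b$ and $q$.

After the word, we *fold*. We align with $2e_1$, so that the first three nominal coordinates are $(g+2,\ g-\mu z,\ g+\mu z)$ for some integer $g$. We issue a full request for $S$, which leaves $2+\mu|z|$ on leg 1. We finish with a full single-leg request for each active leg other than leg 1. The nominal state is now $(4+z')e_1$, where

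$$z'=\mu|z|-2. \tag{E.1}$$

None of these requests depends on $z$. A stage has at most 26 full requests. Since there are only two cases and two multipliers, there is an absolute constant $K_0\ge1$ such that a stage has at most $K_0h$ requests and all nominal coordinates are at most $K_0$. We set $K=2^{53}K_0$.

**The noise.** Let $\eta=2^{-31}$ and assume that $h\ge4/\eta$. The event of the lemma is that, for every active leg and every interval of requests within either stage, the sum of the perturbations is within $\eta$ of its mean in our units. By Section C and a union bound, it fails with probability at most $16(K_0h)^2\exp(-\eta^2h/(2K_0))$. This is at most $e^{-ch}$ for suitable absolute constants $c$ and $h_0$ and all $h\ge h_0$.

On this event, we show by induction over the requests of a stage that the actual capacities, both before and after each perturbation at a full request and at all times in between, stay within $1/4$ of the nominal ones. As long as they do, the following hold.

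- A discount request finds at least $3/4>1/h$ on its leg, so that it is price-limited.
- A full request finds at most $(K_0+1)h\epsilon/2<1/2$ seats on each of its active legs, so that it is limited by one of them.
- At a letter of the word, the limiting leg is the prescribed one. At the fold, it is leg 2 or leg 3.

The initial distance is at most $\eta$. By the first item, an alignment adds at most $\eta$ to the distance at any time within it. At a full request, the perturbation adds at most $2/h\le\eta$, and subtracting the minimum at most doubles the distance. The distance $E_j$ after $j$ full requests thus satisfies $E_j\le2(E_{j-1}+2\eta)$. All distances in the stage are at most $5\cdot2^{26}\eta<1/4$, which completes the induction.

By (E.1), the first stage takes $z\in[-4,4]$ to an actual value in $[-9/4,9/4]$. The second stage takes this to a value in $[-9/4,11/4]$. After each stage, the other active legs have received at most two perturbations since they were emptied. The capacities are therefore again those of a ready system.

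**The derivative.** The fold and the final single-leg requests map $\mu(e_3-e_2)$ to $\mu e_1$ if leg 2 limits the fold, and to $-\mu e_1$ if leg 3 does. Hence the matrices of a round map $\nu e_1$ to $\pm2\nu e_1$.

In addition, each of the at most $2K_0h$ discount requests adds a vector of norm at most $\beta\epsilon/2$ in (4). The later matrices of the round magnify it by at most $2^{52}$ and map it to a multiple of $e_1$. These additions total at most $2^{52}K_0h\epsilon\beta\le\beta/2$. The round thus ends with $v=\nu'e_1$ and $|\nu'|\ge2|\nu|-\beta/2$. $\square$

## B PROOF OF LEMMA 2

**A drift inequality.** Let $D_i(x)=4x_i-e\cdot x$. In one step of the chain, let $I$ be the leg with the smallest coordinate of $y$, and let $g$ be the gap between the two smallest coordinates. Since $x$ has a zero coordinate, $y_I\le1$. The quantity accepted is $u=y_I+g\,\mathbf 1(J=I)$, and

$$D_i(x')-D_i(x)=D_i(\alpha)+u\,[4\cdot\mathbf 1(J=i)-1].$$

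If $x_i>1$, then $I\ne i$, and this difference is at most

$$Y=D_i(\alpha)+y_I\,[4\cdot\mathbf 1(J=i)-1]-\min\{g,1\}\,\mathbf 1(J=I)\ \in[-5,6].$$

The first two terms have mean zero. Each of the six pairwise differences of the coordinates of $y$ has density at most one, so that $\mathbb P\{g\le1/24\}\le1/2$. Hence $\mathbb E\{Y\}\le-1/192$. With $\gamma=10^{-4}$, Section C gives $\mathbb E\{e^{\gamma Y}\}\le\rho_0$, where $\rho_0=\exp(-\gamma/192+121\gamma^2/8)<1$. If instead $x_i\le1$, then $D_i(x')\le3x_i'\le6$.

Let $\Psi(x)=\sum_ie^{\gamma D_i(x)}$. We have shown that $\mathbb E\{\Psi(x')\}\le\rho_0\Psi(x)+5$. Writing $x^{(N)}$ for the state after $N$ steps and $b_0=5/(1-\rho_0)$, we obtain

$$\mathbb E\{\Psi(x^{(N)})\}\le\rho_0\Psi(x)+b_0\qquad\text{for all }N\ge1. \tag{E.2}$$

The values $D_i(x)$ sum to zero, and $D_i(x)=-e\cdot x$ at a zero coordinate. Thus $\max_iD_i(x)\ge e\cdot x/3$. It follows that $\Psi\ge1$ and that its sublevel sets are bounded. We let $\rho_1=(1+\rho_0)/2$ and $\mathcal C=\{x:\Psi(x)\le b_0/(\rho_1-\rho_0)\}$.

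**Producing the word.** We claim that there exist $N$ and $p>0$ such that, from every $x\in\mathcal C$, the last nine of the next $N$ steps form (6) with probability at least $p$.

Suppose first that we can choose the routes and perturbations. If $x\ne0$, let $i$ be a leg with the largest capacity and let $d=\min\{x_i,1\}$. Choose a route containing $i$ and an empty leg. Give perturbation $d$ to the two legs of this route other than $i$, and perturbation zero to the other legs. The quantity accepted is $d$, and the new state is $x-de_i$. If $x=0$, choose any route and zero perturbations. In this way, every state in $\mathcal C$ is at zero after $N_1=4\lceil\sup_{x\in\mathcal C}\|x\|\rceil$ steps.

Let $\eta=4^{-9}2^{-N_1-1}$. With probability at least $(\eta^4/4)^{N_1}$, the random routes are the chosen ones and all perturbations are within $\eta$ of the chosen values. Since each step is a 2-Lipschitz function of $y$, the state then has norm at most $2^{N_1+1}\eta=4^{-9}$.

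Next suppose that $\|x\|\le d\le1/4$, and let $(i,j)$ be any letter. With probability $d^4/4$, route $j$ is requested, $\alpha_i\in[0,d)$ and the other perturbations lie in $(2d,3d]$. This produces the letter $(i,j)$ and a state of norm at most $4d$. Applying this with $d=4^{-9},\dots,4^{-1}$ proves the claim with $N=N_1+9$.

**Counting the copies.** Split the first $kN$ steps into $k=\lfloor n/N\rfloor$ blocks. Among the first $s$ blocks, let $V_s$ count those that start in $\mathcal C$, and let $G_s$ count those that end with (6).

By (E.2), a block multiplies $\Psi$ in expectation by at most $\rho_1$ if it starts outside $\mathcal C$, and by at most $1+b_0$ otherwise. With $H=(1+b_0)/\rho_1$, this observation and the claim show that

$$\Psi(x^{(sN)})\,\rho_1^{-s}H^{-V_s}\qquad\text{and}\qquad2^{-G_s}(1-p/2)^{-V_s}$$

are both nonnegative supermartingales. For any $\delta,\delta'>0$, Markov's inequality gives

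$$\mathbb P\{V_k\le\delta k\}\le\Psi(x)\,[H^\delta\rho_1]^k,\qquad\mathbb P\{V_k>\delta k,\ G_k\le\delta'k\}\le\big[2^{\delta'}(1-p/2)^\delta\big]^k.$$

We choose $\delta$ and then $\delta'$ so that both brackets are below one. If $\|x\|\le c_1n$, then $\Psi(x)\le4e^{3\gamma c_1n}$. For a small enough absolute constant $c_1$ and all large $n$, the two bounds therefore sum to at most $e^{-c_1n}$, and $\delta'k\ge c_1n$. $\square$

## C TWO INEQUALITIES IN HOEFFDING (1963)

If a random variable $Y$ takes values in an interval of length $L$, then $\mathbb E\{e^{\gamma Y}\}\le\exp(\gamma\,\mathbb E\{Y\}+\gamma^2L^2/8)$ for all real $\gamma$. If $Y_1,\dots,Y_n$ are independent and each takes values in an interval of length $L$, then for all $s>0$,

$$\mathbb P\Big\{\Big|\sum_{i=1}^n\big[Y_i-\mathbb E\{Y_i\}\big]\Big|\ge s\Big\}\le2\exp\Big(-\frac{2s^2}{nL^2}\Big).$$
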